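\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\en}[1]{\|#1\|_{*}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hS}{\widehat S}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf Uzawa algorithms with memory: optimal worst-case transpose-free rates\\
for nonsymmetric generalized saddle point problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we determine how fast a nonsymmetric generalized saddle point system can be solved with the operations of an inexact Uzawa iteration. These are products with the four blocks, without the transpose of the leading block, and two symmetric positive definite preconditioners. Let the leading block have a positive definite symmetric part and sector constant $\alpha$, and let the two preconditioned subsystems have condition numbers at most $\kappa_0\ge2$ and $\kappa_1$. For small tolerances, the worst-case number of steps per digit of the best deterministic method has the order
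\[
\alpha\big(\kappa_0^{\sigma}+\sqrt{\kappa_0\kappa_1}\big),\qquad
\sigma=\frac{\pi}{2\pi-2\arccos(1/\alpha)} .
\]
An Uzawa type algorithm which applies each block to a different average of the past iterates attains this order. An adaptive version attains it, up to an additive cost independent of the tolerance, without any spectral information. GMRES with a fixed block diagonal, triangular or LDU preconditioner built from the same two preconditioners is slower by a power of $\kappa_0$ in the worst case, for every scaling, when $\alpha>1$ is fixed and $\kappa_1=\kappa_0^{t}$ with $0<t<1$. The construction comes from an exact result. For a sum of real matrices with prescribed convex numerical ranges, whose sum lies in the open right half-plane, the optimal convergence factor is the zero of the sum of the exterior conformal maps.
\end{abstract}

\section{Introduction}

Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$, with Euclidean inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$. We study the system
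\begin{equation}\label{sys}
\begin{bmatrix}A&B\\ B^T&-D\end{bmatrix}
\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},
\end{equation}
in which $A$ is nonsymmetric and $D$ is symmetric positive semidefinite. Stable and stabilized discretizations of the Oseen equations are the standard source of such systems; see \cite{BGL} for many others.

We work under the assumptions of Bramble, Pasciak and Vassilev \cite{BPV} and of Shen and Xiang \cite{SX}. The symmetric part $A_s=\frac12(A+A^T)$ is positive definite, and
\begin{equation}\label{sector}
\langle Au,v\rangle\le\alpha\langle A_su,u\rangle^{1/2}\langle A_sv,v\rangle^{1/2},\qquad\forall\,u,v\in H_1 .
\end{equation}
Equivalently, the numerical range of $A$ lies in the sector $|\arg\lambda|\le\phi=\arccos(1/\alpha)$. The matrix $H=B^TA_s^{-1}B+D$ is positive definite, which is the LBB condition when $D=0$. Two symmetric positive definite preconditioners are given, with
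\begin{equation}\label{conds}
\cond(A_0^{-1}A_s)\le\kappa_0,\qquad \cond(\hS^{-1}H)\le\kappa_1 .
\end{equation}
Errors are measured in the norm $\en{(x,y)}^2=\langle A_sx,x\rangle+\langle Hy,y\rangle$. The basic iteration is the following.

\head{Algorithm 1.1} (inexact Uzawa \cite{BPV,HZ,SX}). Starting from $x_0,y_0$, compute
\begin{align*}
x_{i+1}&=x_i+\omega_iA_0^{-1}(f-Ax_i-By_i),\\
y_{i+1}&=y_i+\tau_i\hS^{-1}(B^Tx_{i+1}-Dy_i-g).
\end{align*}

For $D=0$, convergence with small constant parameters was proved in \cite{BPV}. Hu and Zou \cite{HZ} chose both parameters by Rayleigh quotients when $A$ is symmetric. Shen and Xiang \cite{SX} carried the choice of $\tau_i$ over to \eqref{sys}, with the aim of removing all prior spectral estimates, and compared their method with GMRES. Their theorem still restricts the parameters in terms of $\alpha$ and $\kappa_0$. The rate stated there corresponds to $O(\alpha^4\kappa_0^5\kappa_3)$ steps per digit, where $\kappa_3=\cond(\hS^{-1}(B^TA_0^{-1}B+D))$. Krylov acceleration of Uzawa iterations and block preconditioned GMRES are studied in \cite{CG,HOW,KS}.

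We ask what the best rate obtainable from these operations is, whether it can be reached without spectral estimates, and whether GMRES reaches it.

By a \emph{step} we mean one product with each of $A$, $B$, $B^T$, $D$ and one application of each preconditioner. A \emph{$k$-step method} is any deterministic procedure which is given the right-hand side and sees the matrices only through $k$ steps. The vectors multiplied in a step, and the output, may depend in any way on the results of the earlier steps. Products with $A^T$ are not available, just as in Algorithm 1.1 and in GMRES. Arithmetic is exact, and worst cases are taken over all dimensions. Put
\begin{equation}\label{ell}
\beta_*=1-\frac{2\phi}{\pi},\qquad \sigma=\frac1{1+\beta_*}\in[\tfrac12,1),\qquad
\ell=\alpha\big(\kappa_0^{\sigma}+\sqrt{\kappa_0\kappa_1}\big).
\end{equation}
Our results on reducing the error by a factor $\varepsilon\in(0,1)$ are as follows.

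\begin{enumerate}
\item Given the spectral bounds, an Uzawa type algorithm with $O(\log^2\ell)$ stored vectors needs $O(\ell\log(\ell/\varepsilon))$ steps (Theorem 3.1). With no knowledge of $\alpha$, of the spectra, or of the scaling of the preconditioners, $O(\ell\log(1/\varepsilon)+\ell\log^4\ell)$ steps suffice (Theorem 3.2).
\item If $\kappa_0\ge2$ and $\varepsilon\le(2\ell)^{-2}$, every $k$-step method needs $k+1\ge\frac1{72}\ell\log(1/\varepsilon)$ in the worst case, even for $D=0$ (Theorem 4.1).
\item If $\kappa_0\ge2$, every Krylov method with a fixed block diagonal, triangular or LDU preconditioner formed from $A_0$ and $\hS$ needs at least $c_\alpha\kappa_0^\sigma\kappa_1^{1-\sigma}\log(1/\varepsilon)$ iterations in the worst case, however the blocks are scaled (Theorem 5.1). For $\alpha=2$ and $\kappa_1=\kappa_0^{1/2}$ this is $\kappa_0^{7/8}$, against $\kappa_0^{3/4}$ for our algorithm.
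\item For a sum of matrices with prescribed convex numerical ranges whose sum lies in the open right half-plane, and for \eqref{sys} with a definite block $D$, we find the optimal convergence factor exactly (Theorem 2.1). For sums, Krylov methods attain it if and only if the prescribed sets are homothetic (Theorem 2.2).
\end{enumerate}

The first term of $\ell$ is the worst-case cost of the single equation $Ax=f$. Nested iterations multiply this cost by that of an outer iteration, whereas \eqref{ell} is a sum. In particular, if $\kappa_1\le\kappa_0^{2\sigma-1}$, the whole system costs no more, in order, than one solve with $A$.

Several special cases and tools are known. For one matrix, the optimal factor is given by the theory of Faber polynomials \cite{Be,Ei}, from which the exponent $\sigma$ can be read off. Recent work on the complexity of a single system with and without the transpose, including exponents that depend on an angle, is in \cite{CEMMU,DEM}. For symmetric $A$ and $D=0$, the product of the square roots of the condition numbers of $A$ and $B^TB$ is known to be optimal \cite{SCKR}. Additive bounds, up to constants, for a symmetric operator plus a bounded monotone or skew one are given in \cite{CLO,CW}. Our lower bound for general methods uses the resisting oracle of Nemirovsky \cite{Ne}. Describing an iteration by transfer functions follows the control viewpoint of \cite{LRP}. We have not found results 1--4 in the literature.

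In Section 2 we treat split matrices and prove the exact result. Section 3 contains the Uzawa algorithm and its adaptive version. Section 4 proves the lower bound, and Section 5 makes the comparison with Krylov methods. The following notation is used throughout.

\begin{center}
\begin{tabular}{l}\hline
$\K=\begin{bmatrix}A&B\\-B^T&D\end{bmatrix}$, the matrix of \eqref{sys} with its second row negated\\
$e_i=(x-x_i,y-y_i)$, the error, and $r_i=\K e_i$, the residual\\
$\re X=\frac12(X+X^*)$ for a complex matrix $X$\\
$c,C$, positive absolute constants which may change from line to line\\ \hline
\end{tabular}
\end{center}

\section{Analysis of the splitting algorithm with memory}

In this section there are no preconditioners, and a step is one product with each of the given matrices. Call $W\subset\mathbb C$ \emph{admissible} if it is compact, convex, symmetric about the real axis and not a point. Let $\Psi_W$ be the conformal map of the unit disc onto the exterior of $W$ which has a pole with negative residue at $0$. It has real coefficients and is continuous up to the unit circle. On $(0,1)$ it increases from $-\infty$ to $\min\re W$. For admissible sets $W_j$ we write $\Psi_j=\Psi_{W_j}$, and we consider two classes of real systems.

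\emph{Class I.} The system is $(A_1+\dots+A_p)x=f$, and the numerical range of $A_j$ lies in $W_j$. We assume $\sum_j\min\re W_j>0$ and define $\rho\in(0,1)$ by
\begin{equation}\label{rho1}
\Psi_1(\rho)+\dots+\Psi_p(\rho)=0 .
\end{equation}

\emph{Class II.} The system is \eqref{sys} with $\|B\|\le b$, where $b>0$. The numerical ranges of $A$ and $D$ lie in $W_1$ and $W_2$, both contained in the open right half-plane; here $D$ may be nonsymmetric. We define $\rho\in(0,1)$ by
\begin{equation}\label{rho2}
\Psi_1(\rho)\Psi_2(\rho)=\tfrac14b^2(\rho^{-1}-\rho)^2,\qquad \Psi_1(\rho)>0,\quad \Psi_2(\rho)>0 .
\end{equation}

By monotonicity, $\rho$ exists and is unique in both cases. For a square matrix $X$ put
\[
T_{W,X}(z)=\frac{\rho\,\Psi_W'(\rho)}{z\,\Psi_W'(z)}\,\big(X-\Psi_W(z)I\big),\qquad |z|<1 .
\]
This function is holomorphic. Its value at $0$ is $\rho\Psi_W'(\rho)I$, and its value at $\rho$ is $X-\Psi_W(\rho)I$. In Class I let $T=\sum_jT_{W_j,A_j}$. In Class II we first scale the two block rows and columns of $\K$ symmetrically, so that $\Psi_1(\rho)=\Psi_2(\rho)=1$. The segment $W_3=[-\mathrm ib,\mathrm ib]$ has $\Psi_3(z)=\frac b2(z-z^{-1})$, and now $\Psi_3(\rho)=-1$. We let
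\[
T=\begin{bmatrix}T_{W_1,A}&0\\0&T_{W_2,D}\end{bmatrix}+T_{W_3,X},\qquad
X=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix}.
\]
In both cases $T(\rho)$ is the matrix of the system. Write $T(z)=\sum_{l\ge0}T_lz^l$.

\head{Algorithm 2.1} For the system $T(\rho)u=r$, compute
\[
T_0v_0=r,\qquad T_0v_i=-\sum_{l=1}^iT_lv_{i-l}\quad(1\le i\le k),\qquad u_k=\sum_{i=0}^k\rho^iv_i .
\]

Here $T_0$ is a known positive diagonal matrix, and each $T_l$ is formed from the given matrices and identity blocks with known scalar coefficients. So the only new products needed for $v_i$ are those with $v_{i-1}$, and this is a $k$-step method. It performs the same products as a Krylov method, but it weights their results differently before adding them.

We need two lemmas. The first is the positivity property that underlies the Faber estimates in \cite{Be}. Its use here is that it is preserved under addition.

\head{Lemma 2.1} If the numerical range of $X$ lies in $W$, then $\re T_{W,X}(z)>0$ for $|z|<1$.

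\noindent Proof: Let $v$ be a complex unit vector and $a=v^*Xv\in W$. Since $W$ is convex, the univalent function $h=1/(a-\Psi_W)$ maps the disc onto a domain which is starlike with respect to $h(0)=0$. Hence $\re(zh'/h)>0$. Finally, $v^*T_{W,X}(z)v=\rho\Psi_W'(\rho)\,h(z)/(zh'(z))$. \qed

\head{Lemma 2.2} Let a class of systems be closed under direct sums and under orthogonal changes of $x$ and of $y$. Suppose that for every $N$ it contains a system whose unknowns are divided into levels $0,\dots,N-1$ of the same form, such that

(i) each given matrix maps vectors supported on levels $\le i$ to vectors supported on levels $\le i+1$;

(ii) the right-hand side is supported on level $0$;

(iii) as $N\to\infty$, the solution converges in the Euclidean norm to $(\rho^i\xi)_{i\ge0}$, with $\xi\ne0$.

\noindent Then the worst-case relative error of every $k$-step method is at least $\rho^{k+1}$, in any norm $(\|x\|^2+\lambda\|y\|^2)^{1/2}$ with $\lambda>0$.

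\noindent Proof: Take a fixed member of the class with zero right-hand side, containing both $x$ and $y$ unknowns if the class has both. Append copies of it to the $N$th system, one for each vector that the method multiplies or outputs. We choose the orthonormal bases in which this system is written while the method runs.

First choose the basis vectors of level $0$; this fixes the right-hand side. Whenever the method presents a vector, take an unused copy and choose its basis vectors, orthogonal to all those already chosen, so that the presented vector lies in the span of the chosen ones. When this has been done for all vectors of step $i$, choose the basis vectors of level $i$ orthogonal to the previous ones. By (i), the products of step $i$ are now determined and do not depend on later choices.

Treat the output in the same way, and then complete the bases. The output has no component on the levels above $k$. By (iii), the relative norm of that part of the solution tends to $\rho^{k+1}$. \qed

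The systems to which we apply Lemma 2.2 are built from Toeplitz matrices. Let $\Psi(z)=\sum_{l\ge-1}\psi_lz^l$ have real coefficients, be holomorphic in the punctured disc and be continuous up to the circle. Put $Z_N(\Psi)=(\psi_{j-i})_{0\le i,j<N}$. This matrix is upper Hessenberg. Its numerical range lies in the convex hull of the values of $\Psi$ on the circle, because $v^*Z_N(\Psi)v$ is the mean of $\Psi(e^{\mathrm i\theta})|\sum_jv_je^{-\mathrm ij\theta}|^2$. For $v=(\rho^i)_{0\le i<N}$ we have
\begin{equation}\label{toep}
Z_N(\Psi)v=\Psi(\rho)v-\psi_{-1}\rho^{-1}(1,0,\dots,0)^T+O(\rho^N).
\end{equation}

\head{Theorem 2.1} In Class I and in Class II, Algorithm 2.1 satisfies
\[
\|u-u_k\|_{T_0}\le\frac{4\rho^{k+1}}{(1-\rho)^2}\,\|u\|_{T_0},
\]
and the worst-case relative error of every $k$-step method in this norm is at least $\rho^{k+1}$. Thus the number $\rho$ in \eqref{rho1} or \eqref{rho2} is the optimal convergence factor.

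\noindent Proof: Suppose that $G(z)=I+\sum_{l\ge1}G_lz^l$ has $\re G\ge0$ in the disc. For $0<t<1$,
\[
t^lG_l=\frac1\pi\int_0^{2\pi}e^{-\mathrm il\theta}\re G(te^{\mathrm i\theta})\,d\theta,\qquad
2I=\frac1\pi\int_0^{2\pi}\re G(te^{\mathrm i\theta})\,d\theta ,
\]
so the Cauchy--Schwarz inequality gives $\|G_l\|\le2$. By Lemma 2.1, this applies to $G=T_0^{-1/2}TT_0^{-1/2}$ and to $G^{-1}$. From the first we get $\|T_0^{-1/2}r\|\le2(1-\rho)^{-1}\|u\|_{T_0}$. Since $\sum_iv_iz^i=T(z)^{-1}r$, the second gives $\|v_i\|_{T_0}\le2\|T_0^{-1/2}r\|$. As $u=\sum_i\rho^iv_i$, the upper bound follows.

For the lower bound in Class I take $A_j=Z_N(\Psi_j)$ and $\xi=1$. In Class II take $A=Z_N(\Psi_1)$, $D=Z_N(\Psi_2)$ and $B=-B^T=Z_N(\Psi_3)$. By \eqref{rho2} the matrix
$\left[\begin{smallmatrix}\Psi_1(\rho)&\Psi_3(\rho)\\ \Psi_3(\rho)&\Psi_2(\rho)\end{smallmatrix}\right]$
has a null vector $\xi\neq0$. In both cases \eqref{toep} shows that $(\rho^i\xi)_i$ solves a system with a fixed right-hand side on level $0$, up to a residual $O(\rho^N)$. The symmetric parts of the system matrices are uniformly positive definite, so the inverses are uniformly bounded. Lemma 2.2 applies. \qed

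A Krylov method for Class I sees only the sum $A_1+\dots+A_p$. This sum has its numerical range in $W=W_1+\dots+W_p$, and it can be any real normal matrix with spectrum in $W$. The best worst-case factor of Krylov methods is therefore the classical number $\rho_W$ defined by $\Psi_W(\rho_W)=0$; see \cite{Be,Ei}. The next result is an analogue of Pommerenke's inequality \cite{Pom} for the capacity of a sum of sets.

\head{Theorem 2.2} In Class I we have $\rho\le\rho_W$. Equality holds if and only if the sets $W_j$ are translates of positive multiples of one another.

\noindent Proof: Let $G$ be the Green function of the exterior of $W$, extended by zero to $W$, so that $G(\Psi_W(z))=-\log|z|$. For real $\theta=(\theta_1,\dots,\theta_p)$ consider
\[
U_\theta(z)=G\Big(\sum_j\Psi_j(e^{\mathrm i\theta_j}z)\Big)+\log|z| .
\]
It is subharmonic in the punctured disc, bounded above near $0$, and zero on the circle. Hence $U_\theta\le0$. In particular $\log(\rho/\rho_W)=U_0(\rho)\le0$.

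If equality holds, then $U_0\equiv0$. Thus $\Psi_W^{-1}\circ\sum_j\Psi_j$ is a rotation which fixes $\rho$, and $\sum_j\Psi_j=\Psi_W$. For each $z\ne0$ the function $\theta\mapsto U_\theta(z)$ has a maximum at $\theta=0$. Its derivative with respect to $\theta_j$ there is $\operatorname{Im}(\Psi_j'(z)/\Psi_W'(z))$. So $\Psi_j'/\Psi_W'$ is real in the disc, hence constant, and the constant is positive by the signs of the residues. Therefore $W_j$ is homothetic to $W$. Conversely, for homothetic convex sets we have $\Psi_W=\sum_j\Psi_j$. \qed

\section{Analysis of the inexact Uzawa algorithm with memory}

We return to the assumptions of Section 1. Algorithm 2.1 does not apply when $D$ is singular, and it stores its whole history. We keep its weights $1/\Psi_W'$ in a simplified form. Near $z=1$ they behave like $(1-z)^{-\beta_*}$ for a sector of half-angle $\phi$, like $(1-z)^{-1}$ for a real interval, and like a constant for an imaginary interval. So $A$ should act on a fractional average of the iterates, $D$ on an exponential average, and $B$ on the present iterate.

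The algorithm has parameters $\omega,\tau>0$, $\beta\in[0,1]$ and $L\ge20$. Put
\[
h=\frac1{\log L},\qquad J=\lfloor\log^2L\rfloor,\qquad p_j=e^{jh},\qquad q_j=p_je^{\beta h(1-h)}\quad(0\le j<J).
\]

\head{Algorithm 3.1} Given $x_0,y_0$, set $x_{-1}=\hat x_{-1}=u_{-1}^j=x_0$ for $0\le j\le J$, and $y_{-1}=\hat y_{-1}=y_0$. For $i=0,1,2,\dots$, let
\[
\bar x_i=2x_i-x_{i-1},\qquad \bar y_i=2y_i-y_{i-1},\qquad u_i^0=\bar x_i ,
\]
determine the averages $\hat x_i$, $\hat y_i$, $u_i^1,\dots,u_i^J$ from
\begin{gather*}
\hat x_i+L(\hat x_i-\hat x_{i-1})=\bar x_i,\qquad \hat y_i+L(\hat y_i-\hat y_{i-1})=\bar y_i,\\
u_i^{j+1}+\frac{L}{1+p_j}(u_i^{j+1}-u_{i-1}^{j+1})=u_i^{j}+\frac{L}{1+q_j}(u_i^{j}-u_{i-1}^{j}),
\end{gather*}
and compute
\begin{align*}
x_{i+1}&=x_i+L^{-1}\big(\hat x_i-\bar x_i+\omega A_0^{-1}(f-Au_i^J-B\bar y_i)\big),\\
y_{i+1}&=y_i+L^{-1}\big(\hat y_i-\bar y_i+\tau\hS^{-1}(B^T\bar x_i-D\hat y_i-g)\big).
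\end{align*}

One iteration is one step. It needs $O(\log^2L)$ vectors and no inner products. The extrapolated value $\bar x_i$ takes the place of $x_{i+1}$ in Algorithm 1.1, as in Popov's variant \cite{Pop} of the Arrow--Hurwicz method. Approximating a fractional power by interlacing poles and zeros is a standard device in filter design \cite{OLMN}.

\head{Theorem 3.1} Suppose that \eqref{sector} holds, that
\begin{equation}\label{scal}
A_0\le\omega A_s\le\kappa_0A_0,\qquad \alpha^2\hS\le\tau H\le\alpha^2\kappa_1\hS ,
\end{equation}
and that
\begin{equation}\label{par}
0\le\beta\le\beta_*,\qquad L\ge20\alpha\sqrt{\kappa_0\kappa_1},\qquad L^{1+\beta}\ge2200\,\alpha\kappa_0 .
\end{equation}
Then the errors of Algorithm 3.1 satisfy
\begin{equation}\label{conv}
\en{e_i}\le CL^4e^{-ci/L}\en{e_0}.
\end{equation}
In particular, with $\beta=\beta_*$ and $L=2200\,\ell$, the error is reduced by the factor $\varepsilon$ in $O(\ell\log(\ell/\varepsilon))$ steps.

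\medskip
Under \eqref{conds}, numbers $\omega,\tau$ satisfying \eqref{scal} always exist. For the proof we change to the variables $(A_0/\omega)^{1/2}x$ and $(\hS/\tau)^{1/2}y$. Thus we may assume $\omega=\tau=1$, $A_0=I$ and $\hS=I$, so that $I\le A_s\le\kappa_0I$ and $\alpha^2I\le H\le\alpha^2\kappa_1I$. It follows that
\begin{equation}\label{norms}
\|A\|\le\alpha\kappa_0,\qquad\|B\|\le\alpha\sqrt{\kappa_0\kappa_1},\qquad\|D\|\le\alpha^2\kappa_1 ,
\end{equation}
and, by \eqref{par},
\begin{equation}\label{equiv}
\|\K\|\le L^2,\qquad \|e\|\le\en{e}\le L\|e\| .
\end{equation}

\head{Lemma 3.1} In these variables $\|\K^{-1}\|\le4$.

\noindent Proof: Let $\K e=r$ with $e=(x,y)$. Then $\|x\|_{A_s}^2+\|y\|_D^2=\langle r,e\rangle$. The first row and \eqref{sector} give $\|By\|_{A_s^{-1}}\le\alpha\|x\|_{A_s}+\|r\|$. Hence
\[
\|y\|^2\le\alpha^{-2}\big(\|By\|_{A_s^{-1}}^2+\|y\|_D^2\big)\le2\|x\|_{A_s}^2+2\|r\|^2+\|y\|_D^2 .
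\]
Therefore $\|e\|^2\le3\|r\|\|e\|+2\|r\|^2$, which implies $\|e\|\le4\|r\|$. \qed

\head{Lemma 3.2} The function
\[
F(w)=\prod_{j=0}^{J-1}\frac{(1+p_j)(w+q_j)}{(1+q_j)(w+p_j)}
\]
satisfies $F(1)=1$ and $|\arg F(w)|\le\beta\pi/2$ for $\re w\ge0$. If moreover $|w|\ge L/2$, then $|F(w)|\le110L^{-\beta}$.

\noindent Proof: Let $U$ be the union of the disjoint intervals $[\log p_j,\log q_j]$. It is contained in $[0,\log L]$, and its measure is $\beta h(1-h)J\ge\beta\log L-2$. We have
\[
\log F(w)=\int_U\Big(\frac{e^u}{w+e^u}-\frac{e^u}{1+e^u}\Big)du .
\]
For $w=\mathrm it\neq0$ the imaginary part of the integrand has modulus $\varphi(u-\log|t|)$, where $\varphi(u)=1/(2\cosh u)$. Since $\varphi$ is unimodal, for every $u$
\[
h\sum_{j\in\mathbb Z}\varphi(u+jh)\le\int_{\mathbb R}\varphi+h\max\varphi\le\frac\pi2(1+h).
\]
Integration over an interval of length $\beta h(1-h)$ gives $|\arg F(\mathrm it)|\le\beta\pi/2$. The bounded harmonic function $\arg F$ obeys the same bound in the half-plane.

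For $\re w\ge0$ and $|w|\ge L/2$, the integral of the first term has modulus at most $L/|w|\le2$. The integral of $e^u/(1+e^u)$ is at least the measure of $U$ minus $\log2$. Thus $|F(w)|\le2e^4L^{-\beta}\le110L^{-\beta}$. \qed

\noindent\emph{Proof of Theorem 3.1.} Put $s=1-z$ and $w=1+Ls$. Subtract $x_0$ or $y_0$ from every sequence in Algorithm 3.1 and pass to generating functions in $z$. Extrapolation becomes multiplication by $2-z$. The averages $\hat x,\hat y$ arise from $\bar x,\bar y$ by multiplication by $1/w$, and $u^J$ arises from $\bar x$ by multiplication by $F(w)$. Consequently the increments $d_i=(x_{i+1}-x_i,y_{i+1}-y_i)$ satisfy
\begin{equation}\label{gen}
\M(z)\sum_{i\ge0}d_iz^i=r_0,
\end{equation}
where
\[
\M(z)=LsI+(1-s^2)\big((1-w^{-1})I+\K(w)\big),\qquad
\K(w)=\begin{bmatrix}F(w)A&B\\-B^T&w^{-1}D\end{bmatrix}.
\]
Note that $\M(1)=\K(1)=\K$. Since $\beta\pi/2+\phi\le\pi/2$, Lemma 3.2 gives the essential property
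\begin{equation}\label{accr}
\re\K(w)\ge0\qquad\text{for }\re w>0 .
\end{equation}

Let $\delta=1/50$, $\eta=\delta^2/8$ and $R=1+\eta/L$. We claim that $\|\M(z)^{-1}\|\le C$ for $|z|\le R$. In this disc $v=Ls$ satisfies $\re v\ge-\eta$, so that $\re w>0$ and $|w|\ge|v|$. There are three cases.

\emph{Case 1: $|s|\ge1/2$.} Here $|s|\le5/2$, so $|1-s^2|\le3|s|$. Also $|w|\ge L/2$ and $|1-w^{-1}|\le1$. By \eqref{norms}, Lemma 3.2 and \eqref{par},
\[
|1-w^{-1}|+\|\K(w)\|\le1+\alpha\sqrt{\kappa_0\kappa_1}+\max\Big\{\frac{110\alpha\kappa_0}{L^{\beta}},\frac{2\alpha^2\kappa_1}{L}\Big\}\le\frac{3L}{20}.
\]
Hence $\|\M(z)-LsI\|\le L|s|/2$, and $\|\M(z)^{-1}\|\le4/L$.

In the other two cases $|s|\le1/2$, so $|1-s^2|\ge3/4$. We write
\[
\M(z)=(1-s^2)\big(\chi I+\K(w)\big),\qquad \chi=\frac{v}{1-s^2}+\frac v{1+v}.
\]

\emph{Case 2: $|s|\le1/2$ and $|v|\ge\delta$.} We have
\[
\re\chi=\frac{(1-|s|^2)\re v}{|1-s^2|^2}+\frac{\re v+|v|^2}{|1+v|^2}
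\ge-\frac43\eta+\frac78\,\frac{|v|^2}{(1+|v|)^2}\ge\frac{\delta^2}2 .
\]
By \eqref{accr}, $\|(\chi I+\K(w))^{-1}\|\le2/\delta^2$.

\emph{Case 3: $|v|\le\delta$.} Here $|\chi|\le3\delta$. By \eqref{accr}, $Q(w)=(I+\K(w))^{-1}$ is holomorphic with $\|Q\|\le1$ in the disc $|w-1|<1$. The Schwarz lemma gives $\|Q(w)-Q(1)\|\le2\delta$. Therefore
\[
Q(w)\big(\chi I+\K(w)\big)=I-Q(w)+\chi Q(w)
\]
differs from $I-Q(1)$ by at most $5\delta=1/10$. By Lemma 3.1, $(I-Q(1))^{-1}=I+\K^{-1}$ has norm at most $5$. It follows that $\|(\chi I+\K(w))^{-1}\|\le10$.

This proves the claim. Cauchy's estimate applied to \eqref{gen} yields $\|d_i\|\le CR^{-i}\|r_0\|$. Setting $z=1$ gives $\sum_id_i=\K^{-1}r_0=e_0$. Thus
\[
\|e_i\|=\Big\|\sum_{l\ge i}d_l\Big\|\le CLR^{-i}\|r_0\|,
\]
and \eqref{conv} follows from \eqref{equiv}. Finally, $\beta=\beta_*$ and $L=2200\,\ell$ satisfy \eqref{par}, because $\ell^{1+\beta_*}\ge\alpha\kappa_0$. \qed

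We now remove the need for \eqref{scal} and \eqref{par}. Two Rayleigh quotients of the kind used in \cite{HZ,SX} fix the scales, and a search on a logarithmic grid, as in restart schemes \cite{RA}, does the rest. Take any nonzero $u\in H_1$ and $v\in H_2$, and put
\[
\omega_0=\frac{\langle u,A_0^{-1}u\rangle}{\langle AA_0^{-1}u,A_0^{-1}u\rangle},\qquad
\tau_0=\frac{\langle v,\hS^{-1}v\rangle}{\langle(\omega_0B^TA_0^{-1}B+D)\hS^{-1}v,\hS^{-1}v\rangle}.
\]
A residual $r=(r^x,r^y)$ is measured in the computable norm
\[
\|r\|_0^2=\omega_0\langle A_0^{-1}r^x,r^x\rangle+\tau_0\langle\hS^{-1}r^y,r^y\rangle .
\]
With $c,C$ from \eqref{conv}, fix an absolute constant $C_0$ such that $4CL^{9-cC_0}\le L^{-1}$ for all $L\ge32$.

\head{Algorithm 3.2} For $j=5,6,\dots$ put $L=2^j$, and go through all triples
\[
\omega=2^p\omega_0,\qquad\tau=2^q\tau_0,\qquad\beta\in\{0,\tfrac1j,\tfrac2j,\dots,1\},
\]
with integers $|p|,|q|\le2j$. A \emph{trial} consists of $\lceil C_0L\log L\rceil$ iterations of Algorithm 3.1, started from the current approximation. If it multiplies $\|r\|_0$ by at most $1/L$, accept its result and repeat the trial with the same parameters. Otherwise discard its result and pass to the next triple.

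\head{Theorem 3.2} Suppose that \eqref{sector} and \eqref{conds} hold. Then Algorithm 3.2 converges, its iterates do not change when $A_0$ and $\hS$ are multiplied by positive constants, and it reduces $\en{e}$ by the factor $\varepsilon$ within
\[
C\big(\ell\log(1/\varepsilon)+\ell\log^4\ell\big)
\]
steps. It stores $O(\log^2\ell)$ vectors.

\noindent Proof: The preconditioners enter only through $\omega_0A_0^{-1}$ and $\tau_0\hS^{-1}$, which do not depend on the scaling. Let $a$ and $b$ be the smallest eigenvalues of $A_0^{-1}A_s$ and $\hS^{-1}H$. Then $a\le1/\omega_0\le\kappa_0a$, so that $\kappa_0^{-1}A_s^{-1}\le\omega_0A_0^{-1}\le\kappa_0A_s^{-1}$. Hence $b/\kappa_0\le1/\tau_0\le\kappa_0\kappa_1b$.

Let $L_*=2^{j_*}$ be the least power of two with $L_*\ge8800\,\ell$. The grid for $j_*$ contains a triple with
\[
1\le a\omega\le2,\qquad\alpha^2\le b\tau\le2\alpha^2,\qquad\beta_*-1/j_*\le\beta\le\beta_* .
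\]
Since $L_*^{\beta}\ge L_*^{\beta_*}/2$, it satisfies \eqref{scal} and \eqref{par} with $2\kappa_0,2\kappa_1$ in place of $\kappa_0,\kappa_1$. The ratios $\omega/\omega_0$ and $\tau/\tau_0$ lie in $[L_*^{-2},L_*^2]$. So Lemma 3.1 and \eqref{equiv} give
\begin{equation}\label{reseq}
\tfrac14L_*^{-2}\en{e}\le\|\K e\|_0\le L_*^3\en{e}\qquad\text{for all }e.
\end{equation}
By \eqref{conv} and the choice of $C_0$, every trial with this triple is accepted. Thus $j$ never exceeds $j_*$.

The discarded trials cost at most $\sum_{j\le j_*}Cj^3\cdot j2^j\le C\ell\log^4\ell$ steps. An accepted trial costs at most $CL_*\log L$ steps and lowers $\log\|r\|_0$ by at least $\log L$. By \eqref{reseq}, a total decrease of $\log(4L_*^5/\varepsilon)$ is enough. This proves the bound. \qed

\section{Analysis of the worst case}

In this section we show that no method improves on the order in Theorem 3.1, even if it knows the spectral bounds. Put $\mu=1/\kappa_0$. Let $\mathcal C$ be the class of systems \eqref{sys} which satisfy \eqref{sector} and
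\[
D=0,\qquad A_0=I,\qquad\hS=I,\qquad\mu I\le A_s\le I,\qquad\kappa_1^{-1}I\le H\le I .
\]
It is closed under direct sums and orthogonal changes of variables, and it contains the scalar system $A=B=1$. We allow direct summands with no $y$ unknowns.

\head{Theorem 4.1} Let $\alpha\ge1$, $\kappa_0\ge2$ and $\kappa_1\ge1$. For every $k$-step method there is a system in $\mathcal C$, with solution $(x,y)\ne0$, on which the error $e$ of the method satisfies
\[
\en{e}\ge\frac1{2\ell}\,e^{-36(k+1)/\ell}\,\en{(x,y)} .
\]
In particular, relative error $\varepsilon\le(2\ell)^{-2}$ requires $k+1\ge\frac1{72}\ell\log(1/\varepsilon)$.

\noindent Proof: On $\mathcal C$ we have $\|e\|/\ell\le\en{e}\le\|e\|$. It is therefore enough to verify the hypotheses of Lemma 2.2 with a decay factor of at least $e^{-36/\ell}$ per level.

\emph{Case 1: $\sqrt{\kappa_0\kappa_1}\le2\kappa_0^\sigma$.} We use the equation $Ax=f$ with $A=Z_N(\Psi)$ and
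\[
\Psi(z)=\mu-\frac{\alpha}{8z}(1-z)^{1+\beta_*}(1+z)^{1-\beta_*}.
\]
For $0\le\theta\le\pi$,
\[
\Psi(e^{\pm\mathrm i\theta})=\mu+\frac\alpha2\Big(\sin\frac\theta2\Big)^{1+\beta_*}\Big(\cos\frac\theta2\Big)^{1-\beta_*}e^{\pm\mathrm i\phi}.
\]
These values lie in the trapezoid
\begin{equation}\label{trap}
\{\lambda:\ \mu\le\re\lambda\le1,\ |\arg\lambda|\le\phi\},
\end{equation}
so the system belongs to $\mathcal C$. Since $\Psi(0+)=-\infty$ and $\Psi(1)=\mu$, there is a zero $\rho=e^{-t}\in(0,1)$. It satisfies
\[
\frac8{\alpha\kappa_0}=\Big(2\sinh\frac t2\Big)^{1+\beta_*}\Big(2\cosh\frac t2\Big)^{1-\beta_*}\ge t^{1+\beta_*}.
\]
Moreover $1-\sigma\le\beta_*=\frac2\pi\arcsin(1/\alpha)\le1/\alpha$, so $\alpha^{1-\sigma}\le e^{1/e}<3/2$. Thus
\[
t\le8(\alpha\kappa_0)^{-\sigma}\le\frac{12}{\alpha\kappa_0^\sigma}\le\frac{36}\ell .
\]
By \eqref{toep} and $\|A^{-1}\|\le\kappa_0$, Lemma 2.2 applies.

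\emph{Case 2: $\sqrt{\kappa_0\kappa_1}>2\kappa_0^\sigma$.} Then $\kappa_1>4$. Put $\gamma=\sqrt{\alpha^2-1}$ and $\delta=\sqrt{2\mu/\kappa_1}\le1/2$. The matrix $Z=Z_N(\frac14(z^{-1}-z))$ is skew-symmetric and tridiagonal, with $\|Z\|\le1/2$. Let
\[
B=\begin{bmatrix}Z\\ \delta I\end{bmatrix},\qquad
A=\mu\begin{bmatrix}I&-\gamma I\\ \gamma I&I\end{bmatrix}+BB^T .
\]
We have $\delta^2I\le B^TB\le\frac12I$, so $\mu I\le A_s\le I$. The skew part of $A$ has norm $\mu\gamma$, which gives \eqref{sector}. The eigenvalues of $H=B^TB(\mu I+B^TB)^{-1}$ lie between $2/(\kappa_1+2)\ge1/\kappa_1$ and $1$. So the system belongs to $\mathcal C$.

Let $\xi=\alpha-\gamma=1/(\alpha+\gamma)$, define $\rho\in(0,1)$ by $\frac14(\rho^{-1}-\rho)=\delta\xi$, and put
\[
v=(\rho^i)_i,\qquad x=(v,\xi v),\qquad y=-\frac{\mu\alpha}{\delta}\,v .
\]
By \eqref{toep}, apart from entries with index $0$ or $1$ and terms $O(\rho^N)$,
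\[
B^Tx=-\delta\xi v+\delta\xi v=0,\qquad
Ax+By=\mu\begin{bmatrix}(1-\gamma\xi-\alpha\xi)v\\ (\gamma+\xi-\alpha)v\end{bmatrix}=0 .
\]
The inverses of the system matrices are bounded independently of $N$, by Lemma 3.1 after scaling. Take $N$ even, and let a level consist of two consecutive indices. Then Lemma 2.2 applies with the factor $\rho^2$, and
\[
\log(1/\rho^2)\le\rho^{-1}-\rho=4\delta\xi\le\frac{4\sqrt2}{\alpha\sqrt{\kappa_0\kappa_1}}\le\frac9\ell .
\]
This completes the proof. \qed

\noindent{\bf Remark}: The two theorems also show when the transpose is useful. In Case 2 the matrix $A^T$ is banded as well, so that example remains hard if products with $A^T$ are allowed. With such products one can apply $A_s$, and a Chebyshev polynomial of degree $O(\sqrt{\kappa_0})$ turns $A_0$ into a preconditioner with condition number at most $2$. Algorithm 3.1 then costs $O(\alpha\sqrt{\kappa_0\kappa_1})$ products per digit for small $\varepsilon$. So the transpose removes the first term of $\ell$ and nothing more. It does not improve the order when $\kappa_1\ge\kappa_0^{2\sigma-1}$.

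\section{Comparison with block preconditioned Krylov methods}

Let $\mathcal A$ be the matrix in \eqref{sys}. For real $\theta_1,\theta_2$ and real $\omega,\tau\ne0$, consider
\begin{equation}\label{prec}
\mathcal P=\begin{bmatrix}I&0\\ \theta_1B^TA_0^{-1}&I\end{bmatrix}
\begin{bmatrix}\omega^{-1}A_0&0\\0&-\tau^{-1}\hS\end{bmatrix}
\begin{bmatrix}I&\theta_2A_0^{-1}B\\0&I\end{bmatrix}.
\end{equation}
This family contains the block diagonal, triangular and LDU preconditioners, with all signs and scalings. By a Krylov method we mean one whose $k$th error is $e_k=P(\mathcal P^{-1}\mathcal A)e_0$, where $P$ is a real polynomial of degree at most $k$ with $P(0)=1$. The polynomial may depend on all the data. This includes left and right preconditioned GMRES in any inner product. It also includes Algorithm 1.1 with constant parameters, and its polynomial accelerations.

\head{Theorem 5.1} Let $\alpha\ge1$, $\kappa_0\ge2$, $\kappa_1\ge1$ and $0<\varepsilon<1$, and fix the four parameters in \eqref{prec}, which may depend on these numbers. If a Krylov method achieves $\en{e_k}\le\varepsilon\en{e_0}$ for all systems in $\mathcal C$ and all initial errors, then
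\[
k\ge c_\alpha\,\kappa_0^{\sigma}\kappa_1^{1-\sigma}\log(1/\varepsilon),
\]
where $c_\alpha>0$ depends only on $\alpha$.

\medskip
For fixed $\alpha$, the ratio of $\kappa_0^{\sigma}\kappa_1^{1-\sigma}$ to $\ell$ has the order
\[
\min\{\kappa_1^{1-\sigma},(\kappa_0/\kappa_1)^{\sigma-1/2}\}.
\]
This is a positive power of $\kappa_0$ whenever $\alpha>1$ and $\kappa_1=\kappa_0^t$ with $0<t<1$.

The proof uses Carleman's method (see \cite{Ts}) in the following form. Let $E\subset\mathbb C$ be compact. If the circle $|\lambda|=r$ misses $E$, put $\nu(r)=0$. Otherwise let $\Theta(r)$ be the angle of its longest arc outside $E$, and put $\nu(r)=\min\{1,\pi/\Theta(r)\}\ge1/2$. For an interval $I\subset(0,\infty)$ write
\[
|I|=\int_I\frac{dr}r,\qquad\nu(I)=\int_I\nu(r)\frac{dr}r .
\]

\head{Lemma 5.1} Let $0<r_0\le r_1$, and suppose that $E$ meets every circle $|\lambda|=r$ with $r\in[r_0,2r_0]\cup[r_1/2,r_1]$. If $P$ has degree at most $k$, $P(0)=1$ and $|P|\le\varepsilon<1$ on $E$, then
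\[
k\ge c\,e^{\nu([r_0,r_1])}\log(1/\varepsilon).
\]

\noindent Proof: Choose a smooth convex nondecreasing function $\chi$ with $0\le\chi(u)\le\max\{u,0\}$ and $\chi(\log\frac1\varepsilon)\ge\frac12\log\frac1\varepsilon$. Then $V=\chi(\log(|P|/\varepsilon))$ is smooth, nonnegative and subharmonic, and it vanishes on $E$. Let
\[
M(t)=\int_0^{2\pi}V(e^{t+\mathrm i\theta})^2\,d\theta .
\]
Since $V^2$ is subharmonic, $M'\ge0$ and $M\ge2\pi V(0)^2$. We use $V_{tt}\ge-V_{\theta\theta}$, the Cauchy--Schwarz inequality, and Wirtinger's inequality on each arc outside $E$. With $\nu=\nu(e^t)$ this gives
\[
M''\ge2\int_0^{2\pi}(V_t^2+V_\theta^2)\,d\theta\ge\frac{(M')^2}{2M}+2\nu^2M\ge2\nu M' .
\]
On $[\log r_0,\log2r_0]$ we have $M''\ge M/2$, so $M'(\log2r_0)\ge cV(0)^2$. Integrating $M''\ge2\nu M'$, and using $\nu\le1$ and the convexity of $M$, we obtain
\[
M(\log4r_1)\ge cM'(\log2r_1)\ge cV(0)^2e^{2\nu([r_0,r_1])}.
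\]
Now let $\lambda_j$ be the zeros of $P$, and let $P^*(r)=\prod_j(1-r/|\lambda_j|)$. For $|\lambda|=r$ we have $|P^*(r)|\le|P(\lambda)|\le P^*(-r)$. Hence $|P^*|\le\varepsilon$ on $[r_1/2,r_1]$. The extremal property of the Chebyshev polynomials gives $P^*(-4r_1)\le38^k\varepsilon$. So $V\le k\log38$ on $|\lambda|=4r_1$, and $M(\log4r_1)\le Ck^2$. The two bounds prove the lemma. \qed

\noindent\emph{Proof of Theorem 5.1.} Multiplying $\mathcal P$ by a scalar does not change the Krylov spaces, so we take $\omega=1$.

We first collect eigenvalues of $\mathcal P^{-1}\mathcal A$ that occur in $\mathcal C$. Normal $2\times2$ blocks $A$ which are not coupled to $y$ give every point of the trapezoid \eqref{trap}. The scalar systems $A=a$, $B=\sqrt{sa}$ with $a\in[\mu,1]$ and $s\in[1/\kappa_1,1]$ give the roots of
\begin{equation}\label{quad}
\lambda^2-\zeta\lambda+ta=0,\qquad \zeta=a\big(1+t\vartheta(a)\big),
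\end{equation}
where $t=\tau s$ and $\vartheta(a)=\theta_1+\theta_2-\theta_1\theta_2a$. Let $E$ be the compact set of all these numbers.

Let $\lambda_1,\dots,\lambda_N\in E$, and let $w_j\ge0$ have sum $1$. For each $j$ take two copies of a system with eigenvalue $\lambda_j$. As their initial errors use the real and the imaginary part of an eigenvector of squared norm $w_j$. The direct sum lies in $\mathcal C$, has $\en{e_0}=1$, and satisfies
\[
\en{P(\mathcal P^{-1}\mathcal A)e_0}^2=\sum_jw_j|P(\lambda_j)|^2
\]
for every real polynomial $P$. The hypothesis and the minimax theorem give $\inf_P\max_j|P(\lambda_j)|\le\varepsilon$, over real $P$ of degree at most $k$ with $P(0)=1$. We exhaust a dense subset of the infinite set $E$ and pass to a limit. This yields one such polynomial with $|P|\le\varepsilon$ on $E$.

It remains to estimate $\nu$. We write $\asymp$ for equality up to absolute factors. The larger modulus of the roots of \eqref{quad} is $\asymp\max\{|\zeta|,\sqrt{|t|a}\}$, and both moduli depend continuously on $(a,t)$. Call an interval $I$ of radii \emph{covered} if, after pieces of bounded length $|\cdot|$ are cut from its ends, all its circles meet $E$. In that case $\nu(I)\ge\frac12|I|-C$. We shall also use the following observation.

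$(*)$ \emph{Suppose that for $r\in I=[r',r'']$ there is an allowed pair $(a,t)$, continuous in $r$, with $|t|a=r^2$ and $|\zeta|\le2r\varrho$, where $\varrho=\max\{r'/r,r/r''\}$. Then $I$ is covered and $\nu(I)\ge|I|-C$.}

Indeed, if $\tau>0$, the roots are conjugate, have modulus $r$, and satisfy $|\re\lambda|\le r\varrho$. So $\Theta(r)\le\pi(1+\varrho)$ and $\nu(r)\ge1-\varrho$, while $\int_I\varrho\,dr/r\le2$. If $\tau<0$, the roots are real, of opposite signs, with moduli in $[r/3,3r]$. By continuity $E$ contains $\pm r$ for all $r\in[3r',r''/3]$, and $\nu=1$ there.

Let $\Lambda=\max\{1,\max_{0\le a\le1}|\vartheta(a)|\}$. The range of $|t|$ is an interval of length $\log\kappa_1$. Let $I_1,I_2,I_3$ be its intersections with
\[
(0,\min\{\mu,1/\Lambda\}],\qquad[\mu,1/\Lambda],\qquad[1/\Lambda,\infty).
\]
Some of them may be empty, and $|I_1|+|I_2|+|I_3|=\log\kappa_1$.

\emph{Radii below $\mu$.} Take $a=1$ and $|t|\in I_1$ with $|t|\le1/(2\Lambda)$. Then $1/2\le\zeta\le3/2$, so the smaller root has modulus $\asymp|t|$. Thus $I_1$ is covered and contributes at least $\frac12|I_1|-C$.

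\emph{Radii in $[\mu,1]$.} All these circles meet the trapezoid. For $r\ge\alpha\mu$ it contains the arc $|\arg\lambda|\le\phi$, so $\nu(r)\ge\sigma$. For $r\in I_2=[r',r'']$ take $a=\max\{\mu,r^2/r''\}$ and $|t|=r^2/a$. Then $\mu\le a\le r$ and $r\le|t|\le r''\le1/\Lambda$, so the pair is allowed and $|\zeta|\le2a\le2r\varrho$. By $(*)$, $\nu(I_2)\ge|I_2|-C$. Hence
\[
\nu([\mu,1])\ge\sigma\log\kappa_0+(1-\sigma)|I_2|-\log\alpha-C .
\]

\emph{Radii above $1$.} Suppose first that $\Lambda>1$. Since $\vartheta$ is affine, one of $a=1/2$ and $a=1$ has $|\vartheta(a)|\ge\Lambda/3$. For this $a$ and $|t|\ge6/\Lambda$, the larger root has modulus $\asymp\Lambda|t|$. So $\Lambda I_3\subset[1,\infty)$ is covered.

Suppose next that $\Lambda=1$. Take $a=1$ and put $b=|\vartheta(1)|\le1$. Split $I_3$ at $b^{-2}$ into a lower part $I_3'$ and an upper part $I_3''$, the latter being empty if $b=0$. On $I_3'$ we have $r=\sqrt{|t|}\in[1,1/b]$ and $|\zeta|\le1+br^2\le2r\varrho$. So $(*)$ applies to an interval of radii of length $\frac12|I_3'|$. On $I_3''$ the larger root has modulus $\asymp b|t|$, so $bI_3''\subset[1/b,\infty)$ is covered.

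For either value of $\Lambda$, the radii above $1$ contribute at least $\frac12|I_3|-C$.

Cut the ends off the covered intervals outside $[\mu,1]$, and discard those whose remaining length is below $\log2$. This loses only a constant. Let $r_0$ and $r_1$ be the extreme endpoints of $[\mu,1]$ and of the intervals that remain. Since $\kappa_0\ge2$, they satisfy the hypothesis of Lemma 5.1. As $1-\sigma\le1/2$, the three contributions give
\[
\nu([r_0,r_1])\ge\sigma\log\kappa_0+(1-\sigma)\log\kappa_1-\log\alpha-C .
\]
Lemma 5.1 now proves the theorem. \qed

\section{Conclusion}

For nonsymmetric generalized saddle point problems satisfying \eqref{sector} and \eqref{conds} with $\kappa_0\ge2$, and for small tolerances, the optimal worst-case cost per digit of deterministic transpose-free methods has the order $\alpha(\kappa_0^\sigma+\sqrt{\kappa_0\kappa_1})$. An Uzawa type algorithm attains it. At an additive cost independent of the tolerance, it does so without any prior spectral estimate, which was the goal of \cite{HZ,SX}. Krylov methods with the preconditioners \eqref{prec} do not attain it in general. The gain comes from giving each block its own memory. For the two classes of Section 2, the same idea yields the optimal convergence factor exactly.

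The constants in Section 3 are large and have not been optimized. We have made no numerical experiments and have not studied rounding errors. The lower bounds concern the whole class, and a particular discretization may be easier. Theorem 5.1 does not cover nested or variable preconditioners. The exact optimal factor for singular $D$ remains open.

\begin{thebibliography}{99}

\bibitem{Be} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855--860.

\bibitem{BGL} M. Benzi, G. H. Golub and J. Liesen, Numerical solution of saddle point problems, Acta Numer., 14 (2005), pp. 1--137.

\bibitem{BPV} J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Uzawa type algorithms for nonsymmetric saddle point problems, Math. Comp., 69 (2000), pp. 667--689.

\bibitem{CEMMU} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

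\bibitem{CG} H. Chen and C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156, 2025.

\bibitem{CW} L. Chen and J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, preprint, 2023.

\bibitem{CLO} Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program., 165 (2017), pp. 113--149.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

\bibitem{Ei} M. Eiermann, Fields of values and iterative methods, Linear Algebra Appl., 180 (1993), pp. 167--197.

\bibitem{HOW} N. Ho, S. D. Olson and H. F. Walker, Accelerating the Uzawa algorithm, arXiv:1510.04246, 2015.

\bibitem{HZ} Q. Hu and J. Zou, An iterative method with variable relaxation parameters for saddle-point problems, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 317--338.

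\bibitem{KS} A. Klawonn and G. Starke, Block triangular preconditioners for nonsymmetric saddle point problems: field-of-values analysis, Numer. Math., 81 (1999), pp. 577--594.

\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), pp. 57--95.

\bibitem{Ne} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), pp. 153--175.

\bibitem{OLMN} A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, IEEE Trans. Circuits Syst. I, 47 (2000), pp. 25--39.

\bibitem{Pom} Ch. Pommerenke, \"Uber die Kapazit\"at der Summe von Kontinuen, Math. Ann., 139 (1959), pp. 127--132.

\bibitem{Pop} L. D. Popov, A modification of the Arrow--Hurwicz method for search of saddle points, Math. Notes, 28 (1980), pp. 845--848.

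\bibitem{RA} V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim., 30 (2020), pp. 262--289.

\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev and P. Richt\'arik, An optimal algorithm for strongly convex minimization under affine constraints, Proc. AISTATS, 2022.

\bibitem{SX} H. Shen and H. Xiang, Adaptive Uzawa algorithm for nonsymmetric generalized saddle point problem, arXiv:1408.5550, 2014.

\bibitem{Ts} M. Tsuji, Potential Theory in Modern Function Theory, Maruzen, Tokyo, 1959.

\end{thebibliography}

\end{document}
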